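# A SHORT CONVERGENCE PROOF FOR GENERALIZED SUBSPACE PURSUIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the error bound of Dupé and Anthoine for Generalized Subspace Pursuit (GSP). The bound concerns differentiable costs whose gradient has, up to scaling, the *Restricted Diagonal Property* of order $3k$ with a small constant. The usual analyses of Subspace Pursuit propagate the error through the four stages of an iteration. We measure all stages against one common noise level, which removes this propagation and the lemmas it requires. At the same rate $1/2$, the admissible constant rises from about $0.1397$ to $1/6$, and the factor in the error term drops from $15$ to $6$.

***Index Terms***— Sparse optimization, Subspace Pursuit, Restricted Diagonal Property, Greedy algorithm.

## 1. INTRODUCTION

Subspace Pursuit (SP) [1] and CoSaMP [2] fit a sparse vector to linear measurements by alternately choosing a support and solving a least squares problem on it. Dupé and Anthoine [3] extended SP to differentiable costs. They stated an error bound under the assumption that the increments of the gradient are nearly diagonal on sparse vectors. Their paper omits the proof and points to a similar one for a variant of CoSaMP [4]. They returned to this framework in [5].

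For quadratic costs, SP was first analyzed by Dai and Milenkovic [1]. The simplest analysis we know, and the closest to ours, is that of Song, Xia and Liu [6], who build on Foucart's approach (see [7]). In these proofs the bound obtained for one stage of an iteration is substituted into the bound for the next.

This paper makes two contributions. 1) We prove the theorem of [3] without any such chain. Three one-line estimates and the identity $1+4+4=3^2$ control a whole iteration. 2) The same argument gives better constants and applies to every $k$-sparse reference vector, optimal or not.

Section 2 recalls the algorithm and states the theorem. Section 3 gives the proof, which relies on no outside result, and compares it with earlier analyses.

## 2. GENERALIZED SUBSPACE PURSUIT

Let $f:\mathbb R^n\to\mathbb R$ be differentiable. A vector is *$k$-sparse* if its support $\operatorname{supp}(x)=\{i: x_i\neq0\}$ has at most $k$ elements. The problem considered in [3] is

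$$\text{minimize } f(x) \text{ over all } k\text{-sparse } x\in\mathbb R^n. \tag{P}$$

All norms are Euclidean. We write $x_I$ for the vector equal to $x$ on the index set $I$ and to zero elsewhere. The vector $x|_k$ keeps $k$ entries of $x$ of largest magnitude (all entries if $k\ge n$), with ties broken arbitrarily. Thus $\|x_I\|\le\|x|_k\|$ whenever $\operatorname{Card} I\le k$.

### 2.1. Algorithm

Each iteration enlarges the current support using the gradient, fits, prunes, and fits again. The steps are numbered as in [3].

---
**Algorithm 1** Generalized Subspace Pursuit [3]

1. $\hat a^0\leftarrow 0$
2. **for** $t=0,\dots,N-1$ **do**
3. $\quad g\leftarrow\nabla f(\hat a^t)$
4. $\quad \mathcal G\leftarrow\operatorname{supp}(g|_k)$
5. $\quad \mathcal S\leftarrow\mathcal G\cup\operatorname{supp}(\hat a^t)$
6. $\quad b\leftarrow$ a minimizer of $f$ among vectors supported in $\mathcal S$
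7. $\quad \mathcal T\leftarrow\operatorname{supp}(b|_k)$
8. $\quad \hat a^{t+1}\leftarrow$ a minimizer of $f$ among vectors supported in $\mathcal T$
9. **end for**
10. **return** $\hat a^N$
---

As in [3], the algorithm presupposes that the minimizers in steps 6 and 8 exist. They may be chosen arbitrarily.

### 2.2. Theoretical guarantees

Let $\mathcal D_1$ be the set of diagonal matrices $\mathbf D$ with $|\mathbf D_{ii}|\ge1$ for all $i$, or equivalently with $\|\mathbf Dx\|\ge\|x\|$ for all $x$.

**Definition 1** (Restricted Diagonal Property [3]). *A map $\mathbf T:\mathbb R^n\to\mathbb R^n$ has the Restricted Diagonal Property (RDP) of order $s$ with constant $\delta_s$ if, whenever $\operatorname{Card}(\operatorname{supp}(x)\cup\operatorname{supp}(z))\le s$, some $\mathbf D_{xz}\in\mathcal D_1$ satisfies*

$$\|\mathbf T(x)-\mathbf T(z)-\mathbf D_{xz}(x-z)\|\le\delta_s\|x-z\|. \tag{1}$$

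**Theorem 2.** *Let $f:\mathbb R^n\to\mathbb R$ be differentiable. Suppose that, for some $\beta>0$, the map $\nabla f/\beta$ has the RDP of order $3k$ with $\delta_{3k}\le 1/6$. Then, for every $k$-sparse $z$ and every $N\ge0$, the output of GSP satisfies*

$$\|\hat a^N-z\|\le\frac1{2^N}\|\hat a^0-z\|+\frac6\beta\,\big\|\nabla f(z)|_{2k}\big\|. \tag{2}$$

This contains [3, Theorem 2]. There, $z$ is a solution $a^*$ of (P), the factor $6$ is replaced by $15$, and the hypothesis is $\delta_{3k}\le\delta_0$, where $\delta_0$ is the unique real root of $x^3+x^2+7x-1$. This polynomial is negative at $0$ and positive at $1/7$, so $\delta_0<1/7<1/6$.

## 3. CONVERGENCE ANALYSIS

### 3.1. Proof of Theorem 2

Dividing $f$ by $\beta$ does not affect the iterates, so we take $\beta=1$. Put $Z=\operatorname{supp}(z)$ and $\varepsilon=\|\nabla f(z)|_{2k}\|$.

Fix an iteration and write $a=\hat a^t$, $c=\hat a^{t+1}$. We have $\mathcal T\subseteq\mathcal S$ and $\operatorname{Card}\mathcal S\le2k$, and $a,b,c$ are supported in $\mathcal S$. Each of these vectors minimizes $f$ on a coordinate subspace (namely $\{0\}$ for $\hat a^0$). Hence $\nabla f(b)_{\mathcal S}=0$, $\nabla f(c)_{\mathcal T}=0$, and $g$ vanishes on $\operatorname{supp}(a)$. The last fact gives $a_{\mathcal G}=0$.

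**One noise level.** Set

$$M=\max\{\|a-z\|,\|b-z\|,\|c-z\|\},\qquad \eta=M/6+\varepsilon .$$

For $x\in\{a,b,c\}$, the RDP gives $\nabla f(x)=\mathbf D_{xz}(x-z)+\nabla f(z)+r$ with $\|r\|\le M/6$. On a set $I$ of at most $2k$ indices, the sum of the last two terms has norm at most $\eta$. Since $\mathbf D_{xz}\in\mathcal D_1$, it follows that

$$\|(x-z)_I\|\le\eta+\|\nabla f(x)_I\|, \tag{3}$$

$$\|\nabla f(x)_I\|\le\eta\quad\text{if } x_I=z_I. \tag{4}$$

**Three estimates.** On the fitted coordinates the gradient vanishes, so (3) gives

$$\|(b-z)_{\mathcal S}\|\le\eta,\qquad\|(c-z)_{\mathcal T}\|\le\eta. \tag{5}$$

Since $\operatorname{Card}Z\le k$, steps 4 and 7 ensure $\|g_Z\|\le\|g_{\mathcal G}\|$ and $\|b_Z\|\le\|b_{\mathcal T}\|$. Squaring and cancelling the common indices gives the middle inequalities in

$$\|z_{Z\setminus\mathcal S}\|\le\eta+\|g_{Z\setminus\mathcal G}\|\le\eta+\|g_{\mathcal G\setminus Z}\|\le2\eta, \tag{6}$$

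$$\|z_{\mathcal S\setminus\mathcal T}\|\le\eta+\|b_{Z\setminus\mathcal T}\|\le\eta+\|b_{\mathcal T\setminus Z}\|\le2\eta. \tag{7}$$

In (6), the first inequality is (3) for $x=a$ on $Z\setminus\mathcal S\subseteq Z\setminus\mathcal G$, where $a=0$. The last is (4), because $a=z=0$ on $\mathcal G\setminus Z$. In (7), the first and last inequalities follow from $\|(b-z)_{\mathcal S}\|\le\eta$, restricted to $(Z\cap\mathcal S)\setminus\mathcal T$ and to $\mathcal T\setminus Z$ respectively.

Now $b$ vanishes outside $\mathcal S$ and $c$ vanishes outside $\mathcal T$. Adding squares therefore gives $\|b-z\|^2\le(1+4)\eta^2$ and $\|c-z\|^2\le(1+4+4)\eta^2$. Thus

$$\max\{\|b-z\|,\|c-z\|\}\le3\eta=M/2+3\varepsilon. \tag{8}$$

**Contraction.** If $M=\|a-z\|$, then (8) gives

$$\|c-z\|-6\varepsilon\le\tfrac12\big(\|a-z\|-6\varepsilon\big).$$

Otherwise $M$ equals the left side of (8), so $\|c-z\|\le M\le6\varepsilon$. In both cases the iteration at least halves the positive part of $\|\hat a^t-z\|-6\varepsilon$. This proves (2). ∎

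**Remark 1.** Step 4 could also be read as selecting exactly $k$ indices, even when $g$ has fewer nonzero entries. The proof covers this reading, since it only needs $\mathcal S\supseteq\operatorname{supp}(g|_k)\cup\operatorname{supp}(a)$ and $\operatorname{Card}\mathcal S\le 2k$.

**Remark 2.** For any $\delta=\delta_{3k}<1/3$, take $\eta=\delta M+\varepsilon$. The right side of (8) becomes $3\delta M+3\varepsilon$, and the same two cases give

$$\|\hat a^N-z\|\le(3\delta)^N\|\hat a^0-z\|+\frac{3}{\beta(1-3\delta)}\,\big\|\nabla f(z)|_{2k}\big\|. \tag{9}$$

**Remark 3.** The proof also covers classical SP, where $f(x)=\frac12\|y-\Phi x\|^2$. Let $\delta$ be the restricted isometry constant of order $3k$, that is, the largest operator norm of a principal submatrix of $\Phi^*\Phi-\mathbf I$ of size at most $3k$. Take $\mathbf D_{xz}=\mathbf I$ and $r=(\Phi^*\Phi-\mathbf I)(x-z)$. Then $\|r_{\mathcal S\cup Z}\|\le\delta\|x-z\|$, and (3) and (4) were used only for $I\subseteq\mathcal S\cup Z$. So (9) holds with $\beta=1$ whenever $\delta<1/3$.

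### 3.2. Comparison with earlier analyses

Several ingredients above are known. Cancelling the indices shared by the selected and the true support is a standard device [2, 7]. The split into $\mathcal T$, $\mathcal S\setminus\mathcal T$ and the complement of $\mathcal S$ appears in [6]. Our estimates (5), (6) and (7) are coarser, nonlinear counterparts of inequality (11), Lemma 6 and inequality (13) of that paper.

What we add is the level $\eta$, which is allowed to depend on the still unknown errors of $b$ and $c$, and the two-case argument that resolves this dependence. Together they remove three parts of the proof in [6].

- *Solving for the error after each fit.* In [6] the error of a fit must be isolated, at the cost of a factor $(1-\delta^2)^{-1/2}$. This is their inequality (12), which is applied twice. We never need it.
- *Propagating the error.* Their equations (17)–(22) carry the error through selection, fitting, pruning and fitting again. Here every bound is $\eta$ or $2\eta$, and the squares are simply added.
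- *Separating signal and noise.* Their Lemma 3, an inequality in six variables, separates these two contributions under a square root. Here both stay inside $\eta$ until (8).

The analysis of [1] needs more still. It estimates projection residues through pseudo-inverses, proves a separate theorem for each of the two selections, and treats noise afterwards. Its contraction factor $2\delta(1+\delta)/(1-\delta)^3$ equals $1/2$ exactly when $\delta^3+\delta^2+7\delta-1=0$, which is the threshold stated in [3].

Both [1] and [6] treat only quadratic costs, whereas Section 3.1 allows diagonal matrices that are unbounded and vary with the pair of points. In the quadratic case our simplification has a price. The convergence condition $\delta<1/3$ of Remark 3 improves on the $0.205$ of [1], but does not reach the $0.4859$ of [6].

We were unable to consult the full texts of [4] and [5], so this step-by-step comparison is limited to [1] and [6].

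## 4. CONCLUSION

Under the Restricted Diagonal Property of order $3k$, one iteration of GSP behaves as it would on a separable problem perturbed at level $\eta$, and it ends within $3\eta$ of the reference vector. For $\delta_{3k}\le1/6$, this observation proves the theorem of Dupé and Anthoine with $6$ in place of $15$. We chose the constants for brevity and do not claim that they are optimal.

## 5. REFERENCES

[1] W. Dai and O. Milenkovic, "Subspace pursuit for compressive sensing signal reconstruction," *IEEE Trans. on Information Theory*, vol. 55, no. 5, pp. 2230–2249, 2009.

[2] D. Needell and J. A. Tropp, "CoSaMP: Iterative signal recovery from incomplete and inaccurate samples," *Applied and Computational Harmonic Analysis*, vol. 26, no. 3, pp. 301–321, 2009.

[3] F.-X. Dupé and S. Anthoine, "Generalized Subspace Pursuit and an application to sparse Poisson denoising," in *IEEE International Conference on Image Processing (ICIP)*, 2014, hal-01071760.

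[4] F.-X. Dupé and S. Anthoine, "A greedy approach to sparse Poisson denoising," in *IEEE International Workshop on Machine Learning for Signal Processing (MLSP)*, 2013.

[5] F.-X. Dupé and S. Anthoine, "Generalized greedy alternatives," *Applied and Computational Harmonic Analysis*, 2020.

[6] C.-B. Song, S.-T. Xia, and X.-J. Liu, "Improved analyses for SP and CoSaMP algorithms in terms of restricted isometry constants," arXiv:1309.6073, 2013.

[7] S. Foucart, "Hard thresholding pursuit: An algorithm for compressive sensing," *SIAM J. on Numerical Analysis*, vol. 49, no. 6, pp. 2543–2563, 2011.
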